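\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{The Exact Asymptotic Cost of Sliding-Window Guarantees in Power Control and Scheduling for Real-Time and Non-Real-Time Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fading downlink shared by real-time (RT) users, whose packets expire after one slot, and backlogged non-real-time (NRT) users. Known optimal schedulers meet the delivery ratios and the power budget only in the long run. We ask how much NRT throughput is lost when a chosen subset of these constraints must hold, with probability one, in every window of $w$ slots. We assume independent bounded gains with bounded densities, known statistics, and a fallback action that strictly meets the windowed constraints in every slot. For almost every feasible vector of requirements, we prove that the best causal policy loses $(\Gamma+o(1))w^{-2/3}$. The constant $\Gamma$ is the value of a convex control problem for infinitely many ordered Brownian paths. We find $\Gamma$ in closed form when the windowed constraints have no second-order coupling, which is always so for a single constraint. In that case, the best policy that certifies its windows by bounding virtual queues loses asymptotically $3^{1/3}$ times as much as the optimum.
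\end{abstract}

\section{Introduction}
Quality of service for real-time traffic is usually expressed as a delivery ratio, the long-run fraction of packets that meet their deadlines. This formulation was introduced in \cite{HBK}, and was extended to fading in \cite{HK} and to mixed RT and NRT traffic in \cite{JS}. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} added power control. They maximize the NRT throughput subject to delivery ratios and an average power budget, using one virtual queue per constraint.

The purpose of the delivery constraint in \cite{ET} is to prevent interruptions of audio and video. A long-run ratio cannot ensure this, because it permits arbitrarily long bursts of misses. The fluctuations of debt-based policies are analyzed in \cite{SHK}, while the real-time systems literature limits the number of misses in \emph{every} window \cite{HR,BBL}. Power raises the same issue, since exposure regulations limit its average over a sliding window. Controllers for that constraint are proposed in \cite{TWGH,MHZG}. The basic question is what throughput remains achievable once long-run averages are replaced by such guarantees. It is difficult because the state of the system contains the last $w$ decisions.

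Apart from \cite{ET}, the closest work is \cite{BMZ}, on reusable resources. A window constraint describes a resource whose units return exactly $w$ slots after use. For a single resource with $c$ units and a smooth reward, \cite{BMZ} shows that policies that see only the current stock lose order $c^{1/3}$, up to logarithms, out of a reward of order $c$. The same exponent appears in queueing \cite{KR}, and the underlying inverse-square law goes back to \cite{BG}. Thus the exponent $2/3$ has precedents. Our subject is the exact limit over all causal policies, with several interacting constraints, and the kind of policy needed to reach it. To the best of our knowledge, neither was known.

Our results hold under assumptions A1--A3 below, which concern continuous bounded fading, a generic requirement vector, and a fallback action. The contributions are the following.
\begin{itemize}
\item For any number of users and any set of windowed constraints, $w^{2/3}$ times the optimal loss converges. The limit is the value of a convex problem that depends on the system only through a price vector, a curvature matrix and a covariance matrix (Theorem \ref{T_main}).
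\item If the curvature matrix is diagonal, the optimal loss is
\begin{equation}
\frac12\sum_j \kappa_j^{1/3}\left(\frac{3\pi\theta_j\sigma_j^2}{w}\right)^{2/3}+o(w^{-2/3}),
\label{headline}
\end{equation}
where $\theta_j$, $\kappa_j$ and $\sigma_j^2$ are the price, curvature and variance of windowed constraint $j$. In general, the same expression gives upper and lower bounds (Theorem \ref{T_closed}).
\item In the diagonal case, certifying the windows by bounded virtual queues, or equivalently by token buckets, multiplies the constant in \eqref{headline} by exactly $3^{1/3}\approx1.44$ (Theorem \ref{T_queue}).
\item We give an algorithm that never violates a window and approaches the optimal constant. It treats the cumulative slacks of successive frames as non-intersecting paths.
\end{itemize}

Several ideas are borrowed. The link between sliding windows and non-intersecting paths is due to Shepp \cite{Shepp}. The spectral treatment of such paths follows \cite{KM,dG}. Gluing by maxima and minima is standard for random surfaces \cite{Shef}, and the relation between drift and entropy is F\"ollmer's \cite{Fol,Leh}.

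Section \ref{S_model} describes the model and Section \ref{S_prob} formulates the problem. Section \ref{S_alg} gives the algorithm. Section \ref{S_opt} determines the optimal loss, and Section \ref{S_queue} compares it with that of virtual queues. Section \ref{S_conc} concludes. The longer proofs are in the appendices.

\section{System Model}
\label{S_model}
We use the continuous-fading model of \cite{ET}, with slots of unit length. A base station (BS) serves RT users $1,\dots,N_{\rm R}$ and at least one NRT user on a single channel. At the start of slot $k$ it observes the arrivals and the power gains $\gamma_i(k)$. These are i.i.d.\ over slots. Unlike \cite{ET}, we let the BS know their distribution.

\smallskip\noindent\textbf{A1.} The gains are independent of each other and of the arrivals. Each has a bounded density supported in $[0,\gamma_{\max}]$.

\subsection{Packet Arrival Model}
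RT user $i$ receives a packet of $L_i$ nats in slot $k$ if $a_i(k)=1$, which has probability $\lambda_i>0$. Otherwise $a_i(k)=0$. A packet that is not sent in its slot is a \emph{miss}. The required delivery ratio is $q_i\in(0,1)$. The NRT users always have data to receive.

\subsection{Service Model}
In each slot the BS selects a set $S$ of RT users that have packets. It assigns durations $\mu_i\ge0$ and powers $P_i\in[0,P_{\max}]$ to these and to the NRT users, with $\sum_i\mu_i\le1$ and
\[
\mu_i\log(1+P_i\gamma_i)=L_i,\qquad i\in S.
\]
The reward $r$ is the sum of $\mu_i\log(1+P_i\gamma_i)$ over the NRT users. The costs and their budgets are
\begin{align*}
c_0&=\textstyle\sum_i\mu_iP_i, & \beta_0&=P_{\rm avg}\in(0,P_{\max}),\\
c_i&=a_i-\mathbf 1\{i\in S\}, & \beta_i&=\lambda_i(1-q_i),\qquad 1\le i\le N_{\rm R}.
\end{align*}
We allow the BS to \emph{overcharge}, that is, to record a larger cost than it incurred, up to $P_{\max}$ for $c_0$ and up to $1$ for $c_i$. This only tightens the constraints below, so it changes no optimal value. From now on $c$ denotes the recorded cost, and $x=\beta-c$ is the \emph{slack} vector. Both $r$ and $x$ are bounded.

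\section{Problem Formulation}
\label{S_prob}
Fix a nonempty set $J\subseteq\{0,\dots,N_{\rm R}\}$ of windowed constraints. A causal, possibly randomized, policy is \emph{admissible} if
\begin{align}
U(k)\triangleq\sum_{l=k+1}^{k+w}x_J(l)&\ge0\quad\text{a.s., for all }k\ge0,\label{window}\\
\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\E\, x_j(k)&\ge0,\qquad j\notin J.\label{longrun}
\end{align}
Here $x_J$ is the restriction of $x$ to $J$. Inequalities and suprema of vectors are coordinatewise. Let $R(w)$ be the supremum of $\liminf_T T^{-1}\sum_{k\le T}\E\, r(k)$ over admissible policies. Throughout, $\eps=w^{-1/3}$, and $C$ denotes constants that do not depend on $w$.

\subsection{The Per-Slot Problem}
A \emph{rule} is a randomized map from the arrivals and gains of one slot to an action. Let $\Phi(\beta')$ be the largest $\E\, r$ among rules with $\E\, c\le\beta'$. The set of achievable means is compact and convex \cite{Aum}, so the maximum is attained when feasible, and $\Phi$ is concave. We make two more assumptions.

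\smallskip\noindent\textbf{A2.} The vector $\beta$ is interior to the domain of $\Phi$, and there are a vector $\theta$ and a symmetric matrix $M$ such that
\[
\Phi(\beta-y)=\Phi(\beta)-\theta\cdot y-\tfrac12y^TMy+o(|y|^2).
\]

\noindent\textbf{A3.} There are $\delta>0$ and a \emph{safe rule} under which $x_j\ge\delta$ a.s.\ for all $j\in J$.

\smallskip
By Alexandrov's theorem on concave functions, A2 holds for almost every feasible $\beta$. If $J=\{0\}$, silence is a safe rule. If $J$ contains RT users, A3 requires that their packets can always be delivered together, with energy at most $P_{\rm avg}-\delta$ when $0\in J$. Some such condition is needed, since a user that is in outage with positive probability eventually misses $w$ packets in a row. One may instead treat packets whose gain is below a threshold as not having arrived. The guarantee then covers the remaining packets.

Define the \emph{regret} of an action as
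\[
\ell=\max_{\text{actions}}(r+\theta\cdot x)-(r+\theta\cdot x)\ge0 .
\]
This maximization is the per-slot problem of \cite{ET}, with $\theta$ in place of the virtual queues and unit NRT weights.

\begin{lma}
\label{L_slot}
Under A1 and A2, all entries of $\theta$ are positive, and every rule satisfies
\begin{equation}
\Phi(\beta)-\E\, r=\E\,\ell+\theta\cdot\E\, x.
\label{identity}
\end{equation}
The slack $x^*$ of a zero-regret action is a.s.\ unique, and $\E\, x^*=0$. Moreover:
\begin{enumerate}
\item[(a)] Every rule satisfies $(\E|x-x^*|)^2\le C\,\E\,\ell$.
\item[(b)] For every small $y$ there is a rule $\Pi(y)$ with $\E\, x=y$ and $\E\,\ell=\frac12y^TMy+o(|y|^2)$. The matrix $M$ is positive definite.
\item[(c)] Let $K=((M^{-1})_{JJ})^{-1}$. The least $\E\,\ell$ among rules with $\E\, x_J=b$ is $\frac12b^TKb+o(|b|^2)$.
\end{enumerate}
\end{lma}
\begin{proof}
See Appendix \ref{A_slot}.
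\end{proof}

By \eqref{identity}, $\Phi(\beta)$ is the optimal throughput when all constraints are long-run. The quantity we seek is therefore the loss
\[
\Delta(w)=\Phi(\beta)-R(w).
\]
We call $\theta_J$ the price vector and $K$ the curvature matrix. Let $\Sigma$ be the covariance of $x_J^*$, and put $\sigma_j^2=\Sigma_{jj}$. For an RT user, $\sigma_i^2=\beta_i(1-\beta_i)$. We write $\Lambda b$ for the minimizer of $y^TMy$ subject to $y_J=b$. The map $\Lambda$ is linear, and $\Lambda^TM\Lambda=K$.

\subsection{The Brownian Problem}
Cut time into frames of $w$ slots, and draw the cumulative slack of each frame over a common time axis. Constraint \eqref{window} says that each of these \emph{lines} lies above the previous one. We measure slack in units of $1/\eps$ and time in units of $1/\eps^2$ slots. A frame then has length $1/\eps\to\infty$, which suggests the following definition.

\begin{Def}
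\label{D_stat}
A \emph{stationary control} is a random family $(B_i,A_i)_{i\in\mathbb Z}$ of continuous paths $\R\to\R^J$, vanishing at $0$, with these properties.
\begin{enumerate}
\item[(i)] The $B_i$ are independent Brownian motions with covariance $\Sigma$, and $A_i(t)=\int_0^tu_i$ for some drift $u_i$.
\item[(ii)] The joint law of the increments is invariant under shifts of $i$ and of $t$.
\item[(iii)] Order the points $(i,t)$ lexicographically. For each point, the increments of $(B,A)$ before it are jointly independent of the increments of $B$ after it.
\end{enumerate}
Put $W_i=B_i+A_i$ and $D_i=W_{i+1}-W_i$, and define the gap $g_i(t)=\sup_{t'\le t}(D_i(t)-D_i(t'))$. Set
\begin{equation}
\Gamma=\inf\ \E\left[\frac12\int_0^1u_0^TKu_0\,dt+\theta_J\cdot g_0(0)\right],
\label{Gamma}
\end{equation}
where the infimum is over stationary controls.
\end{Def}

We call $\frac12\int u^TKu$ the \emph{effort} of a drift $u$. We will use three standard facts. The first two are F\"ollmer's entropy bounds \cite{Fol,Leh}. In them, $\omega$ is a standard Brownian motion on a bounded interval.
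\begin{enumerate}
\item[(F1)] Let $u$ be adapted to a filtration in which $\omega$ is a Brownian motion. For every measurable $F$ with values in $[0,\infty]$,
\[
\E\Big[F\big(\omega+\textstyle\int u\big)+\frac12\int|u|^2\Big]\ge-\log\E\, e^{-F(\omega)}.
\]
\item[(F2)] Condition $\omega$ on a set of paths of probability $p>0$. Under the conditioned law, $\omega=\omega'+\int v$, where $\omega'$ is a Brownian motion, $v$ is adapted, and $\E\frac12\int|v|^2=-\log p$.
\item[(F3)] Replacing a causal drift $u$ by $\E[u\mid B]$ gives a causal function of the noise $B$. By Jensen's inequality this raises no convex cost. If $B+\int u$ lies a.s.\ in an open or closed convex set, the new path does too.
\end{enumerate}

\begin{lma}
\label{L_gap}
A stationary control of finite cost satisfies $g_i(t)=g_i(0)+D_i(t)$ for all $i$ and $t$, a.s.
\end{lma}
\begin{proof}
The process $g_i(t)-D_i(t)=-\inf_{t'\le t}D_i(t')$ is nondecreasing. By (ii), $\E D_i(t)=0$ and $\E g_i(t)$ is a finite constant. A nondecreasing process with constant mean is constant.
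\end{proof}

\section{Proposed Algorithm}
\label{S_alg}
We proceed in three steps. We first split the problem into finite cells. We then turn a Brownian control for one cell into a slot-by-slot controller. Finally, we assemble the cells and bound the loss.

\subsection{Problem Decoupling Across Cells}
Fix an integer $n\ge1$, a length $s>1$ and a positive spacing $d\in\R^J$. Let $G$ be the set of $n$-tuples of continuous paths $W_i:[0,s]\to\R^J$, with $W_i(0)=0$, that satisfy
\begin{equation}
\begin{gathered}
W_1>-d/2,\qquad W_{i+1}-W_i>-d\ \ (i<n),\qquad W_n<d/2\qquad\text{on }[0,s],\\
-d/4<W_i(t)<d/4\qquad\text{for all $i$ and all }t\in[0,1]\cup\{s\}.
\end{gathered}
\label{cell}
\end{equation}
The first row says that the lines $(i-\frac12)d+W_i$ stay ordered between $0$ and $nd$. We identify a tuple with one path on $[0,ns]$ by concatenating its increments. Then $G$ is convex, and it is open in the uniform norm.

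\begin{Def}
Let $B$ be a Brownian motion on $[0,ns]$ with covariance $\Sigma$, in some filtration. A \emph{cell control} is an adapted drift $u$, of finite expected effort $\En$, such that $B+\int u\in G$ a.s.
\end{Def}

\subsection{Steering One Cell}
Consider a piecewise linear path $W$ on $[0,ns]$, built in steps of length $h=(1+o(1))\eps^2$. Each step takes one slot, from a fixed increasing sequence of slots. Before a step, a controller picks a drift $u$. After it, the controller observes the increment $\xi$ and the vector $x^*$ of that slot. Suppose that $|\xi|\le C\eps$ and that, uniformly over drifts of size $O(\eps^{-1/2})$,
\begin{equation}
\E[\xi\mid\text{past}]=hu,\qquad \E\big[|\xi-hu-\eps x_J^*|^2\mid\text{past}\big]=o(\eps^2).
\label{steps}
\end{equation}
The controller may also stop by raising an \emph{alarm}.

\begin{lma}
\label{L_steer}
Given a cell control, for all small $\eps$ there is a controller with drifts $O(\eps^{-1/2})$ such that:
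\begin{enumerate}
\item[(a)] its expected effort is at most $\En+1$;
\item[(b)] its alarm probability is $O(\eps^{10})$;
\item[(c)] at every step, including an alarm, the path so far can be extended to a member of $G$ with slope at most $C$ on the remaining interval.
\end{enumerate}
\end{lma}
\begin{proof}
See Appendix \ref{A_steer}.
\end{proof}

\subsection{The Algorithm and Its Performance}
Time is divided into \emph{epochs}. An epoch has an active phase of $nw$ frames, followed by $w$ slots of the safe rule. The active frames form $w$ groups of $n$ consecutive frames. Every frame is cut, in the same way, into $\lceil1/(s\eps)\rceil$ nearly equal blocks. Each block carries a clock that runs over $[0,s]$ in equal steps $h=(1+o(1))\eps^2$.

A \emph{cell} consists of the $n$ blocks that occupy the same position in the frames of one group. Its $i$th block is line $i$. Each cell has its own copy of the controller of Lemma \ref{L_steer}. Set $\rho_J=\eps^2d$, and set $\rho_j=\eps^{5/2}$ for $j\notin J$.

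\begin{algorithm}
\caption{Ordered-Lines Algorithm (one epoch)}
\label{Alg}
\begin{algorithmic}[1]
\STATE Set $\zeta\leftarrow0\in\R^J$.
\FOR{each slot of the active phase, until some controller raises an alarm}
\STATE Find the cell, the line $i$ and the clock time $t$. If $t=0$, set the offset $z\leftarrow\zeta$.
\STATE Get $u$ from the cell's controller. Set $v\leftarrow z\,[(1-t-h)^+-(1-t)^+]/h$.
\STATE Set $b\leftarrow h(u+v)/\eps$, and apply the rule $\Pi(\rho+\Lambda b)$.
\STATE Set $\zeta\leftarrow\zeta+\eps(x_J-\rho_J)$.
\STATE Report $W_i(t+h)=\zeta-z(1-t-h)^+$ and $x^*$ to the controller.
\ENDFOR
\STATE Apply the safe rule in all remaining slots of the epoch.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{T_alg}
Assume A1--A3, and fix a cell control. For large $w$, Algorithm \ref{Alg} is admissible and its loss is at most
\begin{equation}
\eps^2\left[\theta_J\cdot d+\left(\sqrt{\frac{\En+1}{ns}}+\frac{C_K|d|}{\sqrt s}\right)^2+o(1)\right],
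\label{algloss}
\end{equation}
where $C_K$ depends only on $K$.
\end{thm}
\begin{proof}
The rule in Step 5 has mean slack $y=O(\eps^{1/2})$, and $\xi-hu-\eps x_J^*=\eps(x_J-x_J^*-y_J)$. Hence Lemma \ref{L_slot}(a,b) gives \eqref{steps}. The bounds of Lemma \ref{L_steer} remain valid for a cell that is cut short by another cell's alarm, since we may complete it fictitiously.

\emph{Windows.} Suppose first that there is no alarm. By \eqref{cell}, every offset lies strictly between $-d/4$ and $d/4$. Thus $-d/2<\zeta<d/2$ for $t\le1$, while $\zeta=W_i$ for $t\ge1$. So $\zeta$ itself obeys the first row of \eqref{cell}. A window inside the active phase has
\[
\eps U(k)=d+\zeta(k+w)-\zeta(k).
\]
This is positive within a group, and also between line $n$ of one group and line $1$ of the next.

A safe slot has $x_J\ge\rho_J$. A window that overlaps the start of the active phase therefore has $\eps U\ge d-d/2$. One that overlaps its end has $\eps U\ge d-d/4-d/2$. Hence \eqref{window} holds.

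If an alarm occurs, extend all cell paths by Lemma \ref{L_steer}(c). This defines a fictitious slack sequence that obeys \eqref{window} and is $O(\eps)$ in each remaining active slot. The true slack in those slots is at least $\delta$, which is larger. So \eqref{window} holds again.

\emph{Averages.} The epochs are i.i.d., and each has $O(\eps^{-4})$ cells. An alarm thus has probability $O(\eps^6)$ per epoch, and the expected fraction of safe slots is $O(\eps^3)$. The expected sum of $\eps b$ over the controlled slots equals the expected final value of $\zeta$, which is bounded. Therefore the mean slack per slot is $\rho+O(\eps^3)$. This proves \eqref{longrun}, and it contributes $\eps^2\theta_J\cdot d+o(\eps^2)$ to \eqref{identity}.

By Lemma \ref{L_slot}(b), the conditional mean regret of a controlled slot is
\[
(1+o(1))\tfrac h2(u+v)^TK(u+v)+o(\eps^2).
\]
The effort of $v$ in one cell is at most $C_K^2|d|^2n$, and a cell has $(1+o(1))ns/\eps^2$ slots. Lemma \ref{L_steer}(a) and Minkowski's inequality now give \eqref{algloss}.
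\end{proof}

\section{Optimal Throughput Loss}
\label{S_opt}
Two questions remain. Can any policy do better than Algorithm \ref{Alg}, and what is the value of the optimal constant? Our main theorem answers the first.

\begin{thm}
\label{T_main}
Under A1--A3, for any number of users and any nonempty $J$,
\[
\lim_{w\to\infty}w^{2/3}\Delta(w)=\Gamma .
\]
Algorithm \ref{Alg}, with a suitable cell control, comes arbitrarily close to this limit.
\end{thm}
\begin{proof}
See Appendix \ref{A_main}.
\end{proof}

For the second question, let $\kappa\in\R^J$ be positive and define
\begin{equation}
\Gamma_0(\kappa)=\sum_{j\in J}\inf_{d_j>0}\left(\theta_jd_j+\frac{\pi^2\kappa_j\sigma_j^4}{6d_j^2}\right)
=\frac12\sum_{j\in J}\kappa_j^{1/3}\big(3\pi\theta_j\sigma_j^2\big)^{2/3}.
\label{Gamma0}
\end{equation}

\begin{thm}
\label{T_closed}
Assume A1--A3. If $\mathrm{diag}(\kappa)\preceq K\preceq\mathrm{diag}(\kappa')$, then $\Gamma_0(\kappa)\le\Gamma\le\Gamma_0(\kappa')$. In particular, if $K=\mathrm{diag}(\kappa)$, then $\Delta(w)$ is given by \eqref{headline}.
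\end{thm}
\begin{proof}
See Appendix \ref{A_closed}.
\end{proof}

Theorem \ref{T_closed} shows that $\Gamma$ is finite, and that it is positive whenever $\Sigma\ne0$. The latter holds if $J$ contains an RT user. We give two cases in which the closed form applies.

\subsubsection{Water-filling under a sliding power limit}
Take $N_{\rm R}=0$, and let $\gamma$ be the largest gain. Let $\theta$ solve $\E(1/\theta-1/\gamma)^+=P_{\rm avg}$, and suppose that $P_{\max}>1/\theta$. The left side of the equation has derivative $-\Pb(\gamma>\theta)/\theta^2$. Hence A2 holds with $K=\theta^2/\Pb(\gamma>\theta)$, and
\[
\Delta(w)\sim\frac{1}{2\,\Pb(\gamma>\theta)^{1/3}}\left(\frac{3\pi\,\mathrm{Var}[(1-\theta/\gamma)^+]}{w}\right)^{2/3}.
\]

\subsubsection{Window guarantees for all RT users under light load}
Take $J=\{1,\dots,N_{\rm R}\}$. Give each RT user the duration that is optimal at prices $\theta$ when the slot length is ignored. This is the Lambert allocation of \cite{ET}. Suppose that these durations a.s.\ fit into the slot together. Then the least regret of serving a set $S$ is a sum of one term per user, as \eqref{slotvalue} shows. The least mean regret in Lemma \ref{L_slot}(c) is therefore a sum of functions of the separate $b_i$. Hence $K$ is diagonal, and \eqref{headline} holds for any number of RT users.

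\section{Comparison with Virtual Queues}
\label{S_queue}
The natural way to obtain a window guarantee from the method of \cite{ET} is to tighten each budget and keep its virtual queue bounded.

\begin{Def}
An admissible policy is \emph{queue-certified} if, for some vector $\rho_J\ge0$, the queues
\[
Y(0)=0,\qquad Y(k)=\big(Y(k-1)+\rho_J-x_J(k)\big)^+
\]
a.s.\ never exceed $w\rho_J$. Let $\Delta_{\rm Q}(w)$ be the infimum of the loss over such policies.
\end{Def}

The queue bound implies \eqref{window}, because $U(k)\ge w\rho_J-Y(k+w)$. The definition restricts only the certificate. The decisions may still depend on the entire past.

\begin{thm}
\label{T_queue}
Assume A1--A3. If $\mathrm{diag}(\kappa)\preceq K$, then $\liminf_w w^{2/3}\Delta_{\rm Q}(w)\ge3^{1/3}\Gamma_0(\kappa)$. If $K$ is diagonal, then
\[
\lim_{w\to\infty}w^{2/3}\Delta_{\rm Q}(w)=3^{1/3}\,\Gamma .
\]
\end{thm}
\begin{proof}
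See Appendix \ref{A_queue}.
\end{proof}

The factor has a simple interpretation. A bounded queue confines each line to its own corridor. The window constraint only keeps the lines in order, so a line can use the room that its predecessor left. At equal mean spacing, this takes one third of the effort.

\section{Conclusions}
\label{S_conc}
Under A1--A3, we determined the leading term of the throughput lost when delivery and power constraints must hold in every window. The constant is the value of a control problem for ordered Brownian paths. For diagonal curvature it has a closed form, and the best queue-certified policy loses about $44\%$ more than the optimum.

We have no closed form for a general curvature matrix, and no bound on the rate of convergence. The algorithm uses the channel statistics, and we make no claim about its computational cost. On-off channels violate A1 and are not covered.

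\appendices

\section{Proof of Lemma \ref{L_slot}}
\label{A_slot}
\subsubsection{Prices}
Take an optimal rule for $\beta$. Its mean energy is below $P_{\max}$. Sending everything at $P_{\max}$, and giving all spare time to an NRT user, therefore strictly raises $\E\, r$. Likewise, RT user $i$ is served with positive probability, and handing its time and energy to an NRT user strictly raises $\E\, r$. So a large enough increase of any one budget raises $\Phi$. By concavity, $\theta>0$.

For small $y$, take an optimal rule for $\beta-y$ and overcharge until $\E\, c=\beta-y$. Call the result $\Pi(y)$. By concavity, every rule satisfies
\[
\E\, r+\theta\cdot\E\, x\le\Phi(\beta-\E\, x)+\theta\cdot\E\, x\le\Phi(\beta),
\]
with equality for $\Pi(0)$. Thus $\E\max(r+\theta\cdot x)=\Phi(\beta)$. This gives \eqref{identity} and, with A2, the expansion in (b).

\subsubsection{The served set}
We use an isolation argument, as in \cite{MVV}. Suppose user $i$ has a packet. Let $v_i^+$ and $v_i^-$ be the largest values of $r+\theta\cdot x$ with and without serving $i$, where $v_i^+=-\infty$ if $i$ cannot be served. The value $v_i^-$ does not depend on $\gamma_i$. Serving $i$ for a time $\mu$ takes energy
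\[
e_i(\mu)=\mu\big(e^{L_i/\mu}-1\big)/\gamma_i\ge L_i/\gamma_i .
\]
Raise $\gamma_i$ to $\gamma_i'$ and keep the durations. This preserves feasibility and saves energy at least $L_i(\gamma_i'-\gamma_i)/\gamma_{\max}^2$. So $v_i^+$ grows at a rate bounded below wherever it is finite. By A1, $\Pb(|v_i^+-v_i^-|\le t)\le Ct$.

It follows that the optimal set $S^*$ is a.s.\ unique. If $S$ and $S^*$ differ in user $i$, then $\ell\ge|v_i^+-v_i^-|$. Hence every rule has
\begin{equation}
\Pb(S\ne S^*)\le\inf_{t>0}\big(Ct+\E\,\ell/t\big)\le C\sqrt{\E\,\ell}.
\label{setbound}
\end{equation}

\subsubsection{The energy}
Let $\gamma$ be the largest NRT gain, and put $f(P)=\log(1+P\gamma)-\theta_0P$. Let $P^*$ maximize $f$ on $[0,P_{\max}]$, and put $\Psi=f(P^*)$. If $\gamma\ge\theta_0/2$, then $f''\le-(2/\theta_0+P_{\max})^{-2}$. Otherwise $f'\le-\theta_0/2$ and $P^*=0$. In both cases $(P-P^*)^2\le C(\Psi-f(P))$.

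Consider an action that serves $S$ without overcharging. Let $\nu=1-\sum_{i\in S}\mu_i$, and let $P$ be the mean power over this remaining time. By concavity,
\begin{equation}
r-\theta_0c_0\le\Psi-\sum_{i\in S}\big(\theta_0e_i(\mu_i)+\Psi\mu_i\big)-\nu\big(\Psi-f(P)\big).
\label{slotvalue}
\end{equation}
Equality holds when the best NRT user gets all of the remaining time. The feasible RT durations form a convex set, on which
\[
e_i''\ge L_i^2/\gamma_{\max},\qquad |e_i'|\le P_{\max}\log(1+P_{\max}\gamma_{\max}).
\]
For $S=S^*$, strong convexity gives $|\mu-\mu^*|^2+\nu(P-P^*)^2\le C\ell$, where $\mu^*$ is the optimal vector of RT durations. Since $c_0=\sum_{i\in S}e_i(\mu_i)+\nu P$, we get $|x-x^*|\le C\sqrt\ell$.

Overcharging adds regret $\theta_j$ per unit, and $x$ is bounded, so this bound also holds with overcharging. It shows that $x^*$ is unique and, with \eqref{setbound}, proves (a). The rule $\Pi(0)$ has zero regret, so $\E\, x^*=0$. Applying (a) to $\Pi(y)$ shows that $M\succ0$.

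\subsubsection{Part (c)}
The upper bound is attained by $\Pi(\Lambda b)$. For the lower bound, take a rule with $\E\, x=y$, $y_J=b$ and $\E\,\ell\le\frac12b^TKb$. By (a), $|y|=O(|b|)$. Then \eqref{identity} and A2 give
\[
\E\,\ell\ge\tfrac12y^TMy-o(|b|^2)\ge\tfrac12b^TKb-o(|b|^2).
\]
This completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma \ref{L_steer}}
\label{A_steer}
\subsubsection{Reduction to finitely many guides}
By (F3), we may take the cell control to be a function of $B=\Sigma^{1/2}\omega$. By tightness, its path lies in some compact subset of $G$ with probability at least $1-p$. Condition on this event. By (F2) we obtain a new cell control, with drift $u+\Sigma^{1/2}v$, whose path a.s.\ lies in that compact set. Its expected effort is at most
\[
\Big(\sqrt{\En/(1-p)}+C\sqrt{-\log(1-p)}\Big)^2,
\]
which is below $\En+1/4$ for small $p$.

Apply (F3) again. The control is now a function of its noise. Its path a.s.\ lies in the closed convex hull of the compact set. This hull is compact, and it lies in $G$ because $G$ is open and convex. Hence there are $\eta>0$ and finitely many piecewise linear paths from $0$, called \emph{guides}, with two properties. The controlled path is a.s.\ within $\eta$ of a guide, and every path from $0$ within $5\eta$ of a guide is in $G$.

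\subsubsection{Nominal mode}
Approximate the control in $L^2$ by a bounded, piecewise constant control $\tilde u$ whose values are continuous functions of finitely many earlier values of $B$. The discrete controller evaluates these functions on the partial sums of $\eps x_J^*$.

By Donsker's theorem those sums converge to $B$. By \eqref{steps} and Doob's inequality, the partial sums of $\xi-hu-\eps x_J^*$ tend to zero uniformly, in probability. So the discrete path converges in law to $B+\int\tilde u$, and the expected effort converges too. With the guides fixed, and for any $p'>0$, we can therefore choose $\tilde u$ so that the following holds for small $\eps$. The expected effort is at most $\En+1/2$, and with probability at least $1-p'$ the whole path is within $2\eta$ of some guide.

\subsubsection{Rescue mode}
Switch modes at the first step at which no guide is within $2\eta$ of the whole path so far. Choose a guide $\phi$ that was within $2\eta$ until the previous step. Put
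\[
e=(W-\phi)/(4\eta),\qquad m=1-|e|^2,\qquad u=\phi'-\alpha e/m,
\]
where $\phi'$ is the mean slope of $\phi$ over the coming step and $\alpha$ is a constant. Initially $|e|\le1/2+O(\eps)$. Raise the alarm when $m\le\eps^{1/2}$.

Before the alarm, $u=O(\eps^{-1/2})$ and one step changes $m$ by a factor $1+o(1)$. As a function of $e$, the quantity $m^{-20}$ has gradient $40\,e\,m^{-21}$ and Hessian $O(m^{-22})$. By Taylor's formula, its conditional mean increment is at most
\begin{equation}
h\,m^{-22}\big(C-10\alpha|e|^2/\eta\big)\le h\big(C'-m^{-22}\big).
\label{barrier}
\end{equation}
Here $C$ does not depend on $\alpha$. The inequality holds for large $\alpha$, as one sees by treating $|e|^2\ge1/2$ and $|e|^2<1/2$ separately.

Sum \eqref{barrier} up to the alarm or the end of the cell. Conditionally on the switch, the expected final value of $m^{-20}$ and the expectation of $\sum h\,m^{-22}$ are both bounded. The first bound gives (b) by Markov's inequality. The second bounds the expected rescue effort by a constant $C_1$ that does not depend on $\tilde u$. Choosing $p'=1/(2C_1)$ gives (a).

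In either mode, the path so far is within $4\eta+o(1)$ of a guide. Continuing parallel to that guide gives (c).\hfill$\blacksquare$

\section{Proof of Theorem \ref{T_main}}
\label{A_main}
In the first part we turn a stationary control into a cell control of nearly the same cost. In the second we extract a stationary control from any sequence of admissible policies.

\subsubsection{Achievability}
Take a stationary control of finite cost. Replace $u$ by $\E[u\mid B]$, and then subtract its mean. By (iii), the result is a causal function of $B$. Neither operation raises the cost, since the cost is convex in $u$ and a constant drift does not affect $D_i$. The control now commutes with the shifts of the independent noise, so it is ergodic under shifts of $i$ and under shifts of $t$.

Let $\bar g=\E g_0(0)$, choose any $d>\bar g$, and put $s=n$. For $1\le i\le n$ define
\[
H_i(t)=W_i(t)+\sum_{l=1}^{i-1}\big(g_l(0)-\bar g\big).
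\]
By Lemma \ref{L_gap}, $H_{i+1}-H_i=g_i-\bar g>-d$. The mean ergodic theorem, applied to each of the two terms, gives
\begin{equation}
\sup_{i\le n,\ 0\le t\le n}\E|H_i(t)|=o(n).
\label{ergodic}
\end{equation}
Reveal all noise increments outside $\{1,\dots,n\}\times[0,n]$ first, and then reveal the rest line by line. The paths $H_i$ are adapted to this filtration, and $H_i(0)$ is known when line $i$ starts.

Next let $\eta=\min_jd_j/8$. Define reference paths, driven by the same noise, by
\[
V_i(0)=0,\qquad dV_i=dB_i-\frac{\alpha V_i/\eta}{1-|V_i/\eta|^2}\,dt .
\]
For large $\alpha$, It\^o's formula gives the continuous-time form of \eqref{barrier}. Hence $|V_i|<\eta$ at all times, and the drift $u_i^V$ of $V_i$ satisfies $\E\int_0^n|u_i^V|^4\le Cn$.

Put $\tau_i(t)=\eta\min\{i-1,\ n-i,\ (t-1)^+,\ n-t\}$. In each coordinate, set
\[
Z_i=\operatorname{median}\{V_i-\tau_i,\ H_i,\ V_i+\tau_i\}.
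\]
As $i$ increases by one, each of the three arguments changes by more than $-d$. So the median does too. Also $Z_i=V_i$ when $i\in\{1,n\}$, when $t\le1$, and when $t=n$. Therefore $Z\in G$.

The paths $H_i$ and $V_i$ share their noise, so $H_i-V_i$ is absolutely continuous. The same is then true of $Z_i-V_i$, which is $H_i-V_i$ clipped to $[-\tau_i,\tau_i]$. Thus $Z$ is produced by a cell control. Its drift equals $u_i$ where $|H_i-V_i|<\tau_i$. Elsewhere it is at most $C(|u_i|+|u_i^V|+1)$ in norm.

By \eqref{ergodic} and Markov's inequality, the second case covers an expected fraction $o(1)$ of the cell. At a uniformly chosen point of the cell, $|u_i|^2$ is uniformly integrable by stationarity, and $|u_i^V|^2$ is uniformly integrable by the fourth-moment bound. Hence
\[
\limsup_{n\to\infty}\frac{\En}{n^2}\le\E\,\frac12\int_0^1u_0^TKu_0\,dt .
\]
Apply Theorem \ref{T_alg}, then let $n\to\infty$ and $d\downarrow\bar g$. This gives $\limsup_ww^{2/3}\Delta(w)\le\Gamma$.

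\subsubsection{Converse}
Take admissible policies, along a sequence $w\to\infty$, with loss $(\Gamma'+o(1))\eps^2$ for some finite $\Gamma'$. We must show that $\Gamma\le\Gamma'$.

We have $\sum_{k\le T}U(k)=w\sum_{k\le T}x_J(k)+O(w^2)$. Let $k_0$ be uniform on $\{1,\dots,T\}$, independently of the system. By \eqref{longrun} and \eqref{identity}, we can choose $T\ge w^4$ so large that
\begin{equation}
\eps^{-2}\,\E\,\ell(k_0)+\theta_J\cdot\E[\eps U(k_0)]\le\Gamma'+o(1).
\label{budget}
\end{equation}
Both terms are nonnegative. A shift of $k_0$ by $O(w)$ changes its law by $O(w^{-3})$ in total variation. So $\E\,\ell(k_0+l)=\E\,\ell(k_0)+o(\eps^2)=O(\eps^2)$ for $l=O(w)$. For slots $k\le0$ we use independent states and put $x=x^*$.

Let $b(k)$ and $\bar\ell(k)$ be the conditional means of $x_J(k)$ and $\ell(k)$ given the earlier slots. Given those slots, the decision in slot $k$ is a rule. Lemma \ref{L_slot}(a) therefore gives $|b(k)|^2\le C\bar\ell(k)$.

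Define piecewise linear paths $B_i^w$, $A_i^w$ and $W_i^w$, vanishing at $0$. For each integer $l$, their increments over $[(l-1)\eps^2,l\eps^2]$ are $\eps x_J^*$, $\eps b$ and $\eps x_J$ respectively, evaluated in slot $k_0+iw+l$. Any bounded range of $(i,t)$ uses distinct slots for large $w$. On such a range the following hold.
\begin{itemize}
\item By Donsker's theorem, the $B_i^w$ converge to independent Brownian motions with covariance $\Sigma$.
\item The drift $u^w=b/\eps$ of $A^w$ has $\E\int|u^w|^2=O(1)$. So $A^w$ is tight in the uniform norm, and its limits are absolutely continuous.
\item Given $k_0$, the increments of $W^w-B^w-A^w$ are martingale differences. Averaged over $k_0$, their second moments are at most $C\eps^2\E|x-x^*|=O(\eps^3)$. There are $O(\eps^{-2})$ of them, so $W^w-B^w-A^w\to0$ uniformly, in probability.
\end{itemize}

Pass to a subsequence along which $(B^w,A^w)$ converges in law, locally uniformly, to $(B,A)$. Property (i) holds by the above, and (ii) follows from the near-invariance of $k_0$. Before the limit, the vectors $x^*$ of later slots are independent of $k_0$ and of everything in earlier slots. Independence is preserved under weak limits, which gives (iii). So $(B,A)$ is a stationary control.

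We now bound its cost. Fix $p\in(0,1)$. By Lemma \ref{L_slot}(c), there is $b_0>0$ such that $\bar\ell\ge\frac{1-p}2b^TKb$ whenever $|b|\le b_0$. Set the drift to zero in the slots with $|b|>b_0$. This changes $A^w$ by at most $(\eps/b_0)\int|u^w|^2$, so the limit is unchanged. Effort is lower semicontinuous under uniform convergence. By Fatou's lemma, and letting $p\to0$,
\begin{equation}
\E\,\frac12\int_0^1u_0^TKu_0\,dt\le\liminf\ \eps^{-2}\,\E\,\ell(k_0).
\label{effortlsc}
\end{equation}

Finally, let $D^w=W_1^w-W_0^w$. Whenever $k_0+l\ge0$, constraint \eqref{window} gives
\[
\eps U(k_0)=\eps U(k_0+l)-D^w(l\eps^2)\ge-D^w(l\eps^2).
\]
Take the supremum over $-t\le l\eps^2\le0$, apply Fatou's lemma, and let $t\to\infty$. We obtain $\E g_0(0)\le\liminf\E[\eps U(k_0)]$. Together with \eqref{budget} and \eqref{effortlsc}, this gives $\Gamma\le\Gamma'$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{T_closed}}
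\label{A_closed}
Both bounds use the lowest Dirichlet eigenvalue of $-\frac12\nabla^2$ on the simplex $0<z_1<\dots<z_n<l$. It equals
\begin{equation}
\frac{\pi^2}{2l^2}\sum_{m=1}^nm^2 .
\label{eigen}
\end{equation}
To see this, extend a function antisymmetrically to the cube and expand it in products of sines. Only products with $n$ distinct frequencies occur.

\subsubsection{Upper bound}
Fix $n$ and $d$, and consider a coordinate $j$ with $\sigma_j>0$. For uncontrolled noise, \eqref{cell} asks $n$ independent Brownian motions to stay in the simplex with $l=nd_j$. It also restricts them to a fixed open subset during $[0,1]$ and at time $s$. The ground state is simple and positive. By the Markov property at time $1$ and the spectral theorem, the probability $p_j$ of this event satisfies, as $s\to\infty$,
\[
-\log p_j=ns\,\chi_n\frac{\pi^2\sigma_j^2}{6d_j^2}+O(1),\qquad \chi_n=\frac{(n+1)(2n+1)}{2n^2}.
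\]
By (F2) and (F3), some drift enforces \eqref{cell} in coordinate $j$, depends only on coordinate $j$ of the noise, and has $\E\frac12\int u^2\le-\sigma_j^2\log p_j$. If $\sigma_j=0$, use zero drift. Together these drifts form a cell control, whatever the correlations in $\Sigma$. Since $K\preceq\mathrm{diag}(\kappa')$,
\[
\limsup_{s\to\infty}\frac{\En}{ns}\le\chi_n\sum_{j\in J}\frac{\pi^2\kappa_j'\sigma_j^4}{6d_j^2}.
\]
Insert this in \eqref{algloss}, let $s\to\infty$, and optimize $d$. With $n$ lines per cell, the normalized loss of Algorithm \ref{Alg} can thus be brought below any number larger than
\begin{equation}
\chi_n^{1/3}\,\Gamma_0(\kappa').
\label{nlines}
\end{equation}
Since $\chi_n\to1$, Theorem \ref{T_main} gives $\Gamma\le\Gamma_0(\kappa')$.

\subsubsection{Lower bound}
Take a stationary control of finite cost. Since $K\succeq\mathrm{diag}(\kappa)$, we can treat each coordinate separately. Fix $j$ with $\sigma_j>0$, divide coordinate $j$ of all paths by $\sigma_j$, and put $\vartheta=\theta_j/(\kappa_j\sigma_j)$. The coordinate then costs $\kappa_j\sigma_j^2\,\Xi$, where
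\[
\Xi=\E\Big[\tfrac12\textstyle\int_0^1u_0^2\,dt+\vartheta g_0(0)\Big].
\]
By \eqref{Gamma0}, it suffices to prove that $\Xi\ge\Xi_0\triangleq\min_{d>0}(\vartheta d+\pi^2/(6d^2))$.

Fix $n\ge2$, concatenate lines $1,\dots,n$ over $[0,s]$, and define
\[
F=\vartheta\sum_{i<n}\int_0^s\Big(D_i(t)-\min_{[0,s]}D_i\Big)dt .
\]
By Lemma \ref{L_gap} and $g_i\ge0$, the integrand is at most $g_i(t)$. By (iii), fact (F1) applies. It gives $ns\,\Xi\ge-\log\E_0e^{-F}$, where $\E_0$ refers to zero drift.

Let $\mathcal T_s$ be the Feynman--Kac semigroup of the $n-1$ gaps between $n$ independent Brownian motions. The process is killed when a gap vanishes, and the potential is $\vartheta$ times the sum of the gaps. Starting from gaps $y_i$, it survives exactly when $y_i>-\min_{[0,s]}D_i$ for all $i$. Integrating over the starting gaps yields
\[
\E_0e^{-F}=(\vartheta s)^{n-1}\int_{\R_+^{n-1}}\mathcal T_s1(y)\,dy .
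\]
The semigroup is self-adjoint. Also $\mathcal T_11(y)\le Ce^{-\vartheta\sum_iy_i}$, which is square integrable. Hence the integral equals $\langle\mathcal T_11,\mathcal T_{s-2}\mathcal T_11\rangle\le Ce^{-(s-2)E_n}$, where $E_n$ is the bottom of the spectrum. Letting $s\to\infty$ gives $\Xi\ge E_n/n$.

Adding back the center of mass, which moves freely, does not change the bottom of the spectrum. So $E_n$ is the infimum of
\[
Q(\psi)=\int\tfrac12|\nabla\psi|^2+\vartheta(z_n-z_1)\psi^2
\]
over smooth $\psi$ of unit $L^2$ norm with compact support in $\{z_1<\dots<z_n\}$.

We localize the two extreme points, following the IMS method \cite{CFKS}. Take a smooth $\varphi$, supported in $(-1,1)$, with $\sum_{p\in\mathbb Z}\varphi(z-p)^2=1$. Put $\psi_{pp'}=\varphi(z_1-p)\varphi(z_n-p')\psi$. Expanding the gradients gives
\[
\sum_{p,p'}\|\psi_{pp'}\|^2=1,\qquad\sum_{p,p'}Q(\psi_{pp'})\le Q(\psi)+C_0,
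\]
where $C_0$ depends only on $\varphi$. A nonzero $\psi_{pp'}$ is supported in a simplex of length $l=p'-p+2$, and $z_n-z_1\ge l-4$ on its support. By \eqref{eigen},
\[
Q(\psi_{pp'})\ge\left(\frac{\pi^2n^3}{6l^2}+\vartheta l-4\vartheta\right)\|\psi_{pp'}\|^2\ge(n\,\Xi_0-4\vartheta)\|\psi_{pp'}\|^2 .
\]
Thus $E_n\ge n\,\Xi_0-4\vartheta-C_0$. Letting $n\to\infty$ gives $\Xi\ge\Xi_0$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{T_queue}}
\label{A_queue}
\subsubsection{Achievability}
Run Algorithm \ref{Alg} with $n=1$. Then $-d/2<\zeta<d/2$ throughout an active phase. So $\sum(x_J-\rho_J)\ge-d/\eps=-w\rho_J$ over every interval within that phase. This remains true after an alarm, by comparison with the fictitious continuation.

Between two active phases, the safe slots add at least $w(\delta-\rho_j)\ge w\rho_j$ to coordinate $j$ of this sum. The bound therefore holds over every interval. Equivalently, $Y\le w\rho_J$ at all times, so the policy is queue-certified. Since $\chi_1=3$, \eqref{nlines} gives the upper bound $3^{1/3}\Gamma$ for diagonal $K$.

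\subsubsection{Converse}
Take queue-certified policies with loss $(\Gamma'+o(1))\eps^2$, where $\Gamma'$ is finite. Replace $x_j(k)$ by $\min\{x_j(k),Y_j(k-1)+\rho_j\}$ for $j\in J$. This is permitted overcharging, and it changes neither $Y$ nor the reward. Now
\[
\sum_{l\le k}(x_J(l)-\rho_J)=-Y(k)\in[-w\rho_J,0].
\]
The long-run mean of $x_J$ is therefore $\rho_J$, and \eqref{budget} holds with $\rho_J/\eps^2$ in place of $\E[\eps U(k_0)]$. Along a subsequence, $\rho_J/\eps^2\to d\ge0$.

The converse in Appendix \ref{A_main} now yields a stationary control with
\[
\theta_J\cdot d+\E\,\frac12\int_0^1u_0^TKu_0\,dt\le\Gamma',
\]
in which coordinate $j$ of $W_0$ has range at most $d_j$.

Suppose $\sigma_j>0$, and fix $\eta>0$. A path from $0$ of range at most $d_j$ stays in one of finitely many open intervals of length $d_j+\eta$. By \eqref{eigen} with $n=1$, uncontrolled noise does this on $[0,s]$ with probability at most $C\exp(-\pi^2\sigma_j^2s/(2(d_j+\eta)^2))$. Apply (F1) with $F=0$ on paths of this range and $F=\infty$ elsewhere. Letting $s\to\infty$ and then $\eta\to0$ shows that $d_j>0$ and
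\[
\E\,\frac12\int_0^1u_{0,j}^2\,dt\ge\frac{\pi^2\sigma_j^4}{2d_j^2}.
\]
Consequently,
\[
\Gamma'\ge\sum_{j:\,\sigma_j>0}\left(\theta_jd_j+\frac{\pi^2\kappa_j\sigma_j^4}{2d_j^2}\right)\ge\Gamma_0(3\kappa)=3^{1/3}\Gamma_0(\kappa).
\]
This completes the proof.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{HBK} I.-H. Hou, V. Borkar, and P. R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{HK} I.-H. Hou and P. R. Kumar, ``Scheduling heterogeneous real-time traffic over fading wireless channels,'' in \emph{Proc. IEEE INFOCOM}, 2010.
\bibitem{JS} J. J. Jaramillo and R. Srikant, ``Optimal scheduling for fair resource allocation in ad hoc networks with elastic and inelastic traffic,'' \emph{IEEE/ACM Trans. Netw.}, vol. 19, 2011.
\bibitem{ET} A. Ewaisha and C. Tepedelenlio\u{g}lu, ``Optimal power control and scheduling for real-time and non-real-time data,'' arXiv:1705.02398, 2017.
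\bibitem{SHK} R. Singh, I.-H. Hou, and P. R. Kumar, ``Pathwise performance of debt based policies for wireless networks with hard delay constraints,'' arXiv:1309.3798, 2013.
\bibitem{HR} M. Hamdaoui and P. Ramanathan, ``A dynamic priority assignment technique for streams with $(m,k)$-firm deadlines,'' \emph{IEEE Trans. Comput.}, vol. 44, 1995.
\bibitem{BBL} G. Bernat, A. Burns, and A. Llamos\'i, ``Weakly hard real-time systems,'' \emph{IEEE Trans. Comput.}, vol. 50, 2001.
\bibitem{TWGH} C. T\"ornevik, T. Wigren, S. Guo, and K. Huisman, ``Time averaged power control of a 4G or a 5G radio base station for RF EMF compliance,'' \emph{IEEE Access}, vol. 8, 2020.
\bibitem{MHZG} L. Maggi, A. Herzog, A. Zejnilagic, and C. Grangeat, ``Smooth actual EIRP control for EMF compliance with minimum traffic guarantees,'' arXiv:2404.06624, 2024.
\bibitem{BMZ} S. R. Balseiro, W. Ma, and W. Zhang, ``Dynamic pricing for reusable resources: The power of two prices,'' arXiv:2308.13822, 2023.
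\bibitem{KR} J. Kim and R. S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Oper. Res.}, vol. 66, 2018.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{Shepp} L. A. Shepp, ``First passage time for a particular Gaussian process,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{KM} S. Karlin and J. McGregor, ``Coincidence probabilities,'' \emph{Pacific J. Math.}, vol. 9, 1959.
\bibitem{dG} P.-G. de Gennes, ``Soluble model for fibrous structures with steric constraints,'' \emph{J. Chem. Phys.}, vol. 48, 1968.
\bibitem{Shef} S. Sheffield, ``Random surfaces,'' \emph{Ast\'erisque}, vol. 304, 2005.
\bibitem{Fol} H. F\"ollmer, ``An entropy approach to the time reversal of diffusion processes,'' in \emph{Stochastic Differential Systems}. Springer, 1985.
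\bibitem{Leh} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013.
\bibitem{Aum} R. J. Aumann, ``Integrals of set-valued functions,'' \emph{J. Math. Anal. Appl.}, vol. 12, 1965.
\bibitem{MVV} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol. 7, 1987.
\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, \emph{Schr\"odinger Operators}. Springer, 1987.
\end{thebibliography}
\end{document}
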